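# Optimal Depth for Networked Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a network of logistic regression agents can aggregate information when the graph may be designed. There are $d$ features. Each agent minimizes binary cross-entropy over its own features and its parents' logits, and passes on one logit. Along a path, excess loss $\varepsilon$ requires depth $\Theta(1/\varepsilon)$. For least squares, a fixed network with boundedly many parents per agent is known to recover the global predictor exactly. We show that classification behaves like neither case.

We prove: (i) a fixed network with one feature and three parents per agent reaches excess loss $\varepsilon$ with $\mathrm{poly}(d)\cdot\log\log(1/\varepsilon)$ agents, under a coefficient bound and a moment condition, and with no dependence on the conditioning of the features; and (ii) under the same assumptions, every network whose agents have fewer than $d$ inputs needs depth $\Omega(\log\log(1/\varepsilon)/\log d)$. The optimal dependence on the accuracy is therefore $\Theta(\log\log(1/\varepsilon))$. Exact aggregation requires an agent with $d$ inputs, even if the designer knows the distribution, and $d$ inputs suffice. Without the assumptions, every finite network below this threshold has a linearly separable distribution on which all its agents are essentially no better than a coin flip.

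## 1. Introduction

Social learning asks whether parties who share only their conclusions can do as well as if they had pooled their observations. Classical models concern a single unknown state (DeGroot, 1974; Golub & Jackson, 2010). Kearns, Roth, and Ryu (2026) posed the question for supervised learning. Their agents sit in a directed acyclic graph (DAG), see some of the features, and use their parents' predictions as further features. Bateni et al. (2026a) adapted the model to binary classification, with agents that fit logistic predictors and pass logits, and identified depth as the bottleneck.

The rate along a path is now known. For both losses, the worst-case excess loss at depth $D$ is of order $1/D$ (Bateni et al., 2026b). For regression, a better graph removes the error entirely: $O(d^2)$ agents, each with one feature and two parents, compute the global least-squares predictor for every distribution (Bateni et al., 2026c). This leaves the basic question for classification. Can a network of small logistic learners replace one large learner, and how deep must it be?

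### 1.1 Our Contributions

We consider distributions whose optimal logit has bounded coefficients, and for which the $L^3$ norm of every linear function of the features is within a constant factor of its $L^2$ norm (Definition 2.1). The moment condition holds for all Gaussian and log-concave features, whatever their covariance. The labels need not follow a logistic model.

The table gives the optimal worst-case depth for excess loss $\varepsilon\to0$, with $d\ge3$ fixed and one feature per agent.

| Parents per agent | Regression (known) | Classification |
|---|---|---|
| $1$ | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ (known) |
| $3,\dots,d-2$ | exact at finite depth | $\Theta(\log\log(1/\varepsilon))$ (Theorems 3.5 and 4.4) |
| $\ge d-1$ | exact at finite depth | exact at finite depth (Proposition 3.6) |

**Upper Bounds.** We construct a module of $\mathrm{poly}(d)$ agents, each with one feature and at most three parents. Its wiring depends only on $d$. When copies are placed in series, after a warm-up each copy squares the excess loss (Theorem 3.5).

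The difficulty is that the features may be nearly linearly dependent, so that each one alone gives negligible progress. Our agents also search along differences of earlier logits, and we track the largest determinant of these directions. Slow progress followed by fast progress forces this determinant to grow. A rank argument shows that the rate of progress must fluctuate by a large factor in every block of the module. Since the determinant is bounded, the loss must fall quickly.

**Lower Bounds and Hard Instances.** Call a network *narrow* if every agent has fewer than $d$ inputs, counting features and parents together. Every narrow network needs depth $\Omega(\log\log(1/\varepsilon)/\log d)$, whatever its size and feature allocation. There is also a single distribution on which no finite narrow network is exact (Theorem 4.4). If the distribution is unrestricted, narrow networks guarantee nothing: on perfectly separable data, every agent can have classification error arbitrarily close to $1/2$ (Theorem 4.5).

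Our bounds match in $\varepsilon$ but not in $d$. We leave open whether the upper bound holds with two parents, and whether its moment condition can be removed.

### 1.2 From Regression to Classification

Earlier results gave the same rates for the two losses. The lower bounds for classification used Gaussian instances, on which each logistic agent outputs a multiple of the corresponding least-squares prediction (Bateni et al., 2026b). Such instances cannot separate the two problems.

For least squares the gradient is affine in the prediction. Orthogonality conditions established by different agents therefore survive suitable combinations of their outputs, and a small agent can inherit the work of many ancestors. For cross-entropy, the gradients at finitely many points do not determine the gradient at a new point. Our lower bound uses this freedom to move the global optimum while keeping all earlier outputs exactly fixed. Our upper bound shows that approximate inheritance still holds near the optimum, and that it is enough for quadratic convergence.

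### 1.3 Related Work

Bateni et al. (2026a) prove excess loss $O(M/\sqrt D)$ on paths where every $M$ consecutive agents see all features. Pal (2026) strengthens their lower bound. Bateni et al. (2026b) obtain the optimal rate $\Theta(M^2/D)$ for $D\ge M^2$, and geometric convergence with a ratio that depends on the distribution. Bateni et al. (2026d) treat finite samples and limited communication for regression.

The closest work is Bateni et al. (2026c), on network design for least squares. Their one-parent Gaussian lower bound, with the transfer theorem and path bound of Bateni et al. (2026b), gives the first row of our table. We borrow two ideas from their construction: trying all features in parallel and merging the results in a tree, and using three-parent agents to restore orthogonality to earlier predictions. Their proof rests on exact projection identities, and Theorem 4.4 shows that its conclusion fails for classification.

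Reusing displacements as search directions, and measuring their quality by a determinant, go back to Powell (1964). Quadratic convergence of restarted conjugate gradients is also classical (Cohen, 1972). Our agents cannot form gradients or prescribed linear combinations, and our bound must be uniform over all covariances.

Our lower bound is a resisting-oracle argument in the tradition of Nemirovski and Yudin (1983). Lower bounds of order $\log\log(1/\varepsilon)$ are known for higher-order oracles (Arjevani et al., 2017; Kornowski & Shamir, 2020). Those use general convex functions in unrestricted dimension. Here the dimension is fixed and the function must be a logistic loss.

## 2. Preliminaries

### 2.1 Binary Classification and Logistic Regression

Let $\mathcal D$ be a distribution over $(x,y)\in\mathbb R^d\times\{0,1\}$, where $d\ge2$ and the features have finite second moments. Write $\|u\|_r=(\mathbb E|u|^r)^{1/r}$ and $\sigma(t)=1/(1+e^{-t})$. A *logit* is an element of the space of random variables $H=\mathrm{span}\{x_1,\dots,x_d\}$. Its binary cross-entropy loss and excess loss are

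$$L(z)=\mathbb E[\log(1+e^z)-yz],\qquad \mathcal E(z)=L(z)-\inf_H L.$$

The loss is strictly convex on $H$. If it has a minimizer $z^*$, its sublevel sets are compact, so it has a unique minimizer on every subspace.

**Definition 2.1 (Regular Distributions).** For $K,B\ge1$, the class $\mathcal C(K,B)$ consists of the distributions with:

1. *Bounded coefficients:* $L$ has a minimizer $z^*=\sum_j\alpha_jx_j$ with $\sum_j|\alpha_j|\,\|x_j\|_2\le B$.
2. *Comparable moments:* $\|z\|_3\le K\|z\|_2$ for every $z\in H$.

The first condition follows from the assumptions of Bateni et al. (2026a), with $B=B_{p^*}B_X$ in their notation. The second is invariant under invertible linear maps of the features, so it does not restrict their conditioning.

### 2.2 Distributed Learning Setup

A network is a DAG of agents $A_i$, each with a feature set $S_i\subseteq[d]$ and a parent set $\mathrm{Pa}(A_i)$. It is *narrow* if $|S_i|+|\mathrm{Pa}(A_i)|<d$ for every $i$. The *depth* of an agent is the number of agents on a longest path ending at it.

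### 2.3 Sequential Learning Protocol

Agents act in topological order. Agent $A_i$ outputs the minimizer $z_i$ of $L$ over

$$V_i=\mathrm{span}\big(\{x_j:j\in S_i\}\cup\{z_j:A_j\in\mathrm{Pa}(A_i)\}\big).$$

We often identify an agent with its logit. The loss never increases along an edge, and the first-order condition gives

$$\mathbb E[(\sigma(z_i)-y)\,v]=0\qquad\text{for all }v\in V_i. \tag{1}$$

In particular, (1) holds for $v=z_i$. Aggregation is *exact* if the output agent computes $z^*$.

## 3. Upper Bounds

We first describe the network. An agent whose feature is not specified observes $x_1$. The network consists of one source agent followed by identical modules in series. Modules are built from blocks, and blocks from rounds.

**Modules.** A module is a series of $n+1$ blocks, where $n=1+\lfloor448d^2\log_2(192d^3)\rfloor$.

**Blocks.** A block receives a logit $p_0$ and computes logits $p_1,\dots,p_T$, where $T=6d^2$. Its output is $p_T$. We call $p_0,\dots,p_T$ *checkpoints*. To compute $p_{t+1}$, the block runs a round on $p_t$ and obtains a logit $q_t$. If $t>d$, it sets $p_{t+1}=q_t$. If $t\le d$, it adds a *ladder* of agents $r_{t,0},\dots,r_{t,t}$ and sets $p_{t+1}=r_{t,t}$, where:

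- $r_{t,0}$ has parents $p_0$ and $q_t$;
- $r_{t,i+1}$ has parents $p_i$, $p_{i+1}$ and $r_{t,i}$, for $0\le i<t$.

**Rounds.** A round on a checkpoint $p$ contains:

- for each $j\in[d]$, an agent with feature $x_j$ and parent $p$;
- for each pair $a,b$ of checkpoints of the current module, up to and including $p$, an agent with parents $p,a,b$.

These agents are the leaves of a balanced binary tree of two-parent agents. The root $q$ is the output of the round, and its loss is at most that of every leaf. The *gain* of the round is $\Delta(p)=L(p)-L(q)$.

A module has $O(d^4\log d)$ rounds, $\mathrm{poly}(d)$ agents, and depth $O(d^4\log^2d)$. All checkpoints and ladder agents observe $x_1$.

Fix $\mathcal D\in\mathcal C(K,B)$. We begin with the standard estimate for a greedy step.

**Lemma 3.1 (Gain of a Round).** *Every round satisfies $\Delta(p)\ge2\mathcal E(p)^2/B^2$.*

*Proof.* Let $g$ be the maximum of $|\mathbb E[(\sigma(p)-y)x_j]|/\|x_j\|_2$ over the nonzero features. By convexity and (1),

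$$\mathcal E(p)\le\mathbb E[(\sigma(p)-y)(p-z^*)]=-\mathbb E[(\sigma(p)-y)z^*]\le Bg.$$

Since $\sigma'\le1/4$, adding the best multiple of the maximizing feature to $p$ lowers the loss by at least $2g^2$. ∎

For the rest of this section, give $H$ the inner product $\langle u,v\rangle=\mathbb E[\sigma'(z^*)uv]$. The norm $\|\cdot\|$, gradients, Hessians and determinants refer to this inner product. Thus $\nabla^2L(z^*)=I$, and (1) says that $\nabla L(z_i)\perp V_i$.

**Lemma 3.2 (Local Geometry).** *There is a number $\varepsilon_0=e^{-O(K^3B)}$, depending only on $K$ and $B$ and at most $\min\{1/16,B^{-2}\}$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $\delta=\varepsilon^{1/4}$, and $W=\{z\in H:\mathcal E(z)\le\varepsilon\}$. For all $a,b\in W$ and all unit vectors $v$,*

$$\|\nabla L(b)-\nabla L(a)-(b-a)\|\le\delta\|b-a\|, \tag{2}$$

$$\tfrac14\|b-a\|^2\le L(b)-L(a)-\langle\nabla L(a),b-a\rangle\le\tfrac34\|b-a\|^2, \tag{3}$$

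$$\min_{s\in\mathbb R}L(a+sv)\le L(a)-\tfrac13\langle\nabla L(a),v\rangle^2. \tag{4}$$

*Proof.* Since $\|z^*\|_2\le B$, the event $E=\{|z^*|>3K^3B\}$ has probability at most $1/(9K^6)$. For $u\in H$, Hölder's inequality gives

$$\mathbb E[u^2\mathbf 1_E]\le\|u\|_3^2\Pr(E)^{1/3}\le\tfrac12\|u\|_2^2.$$

Hence $\|u\|^2\ge\mu\|u\|_2^2$, where $\mu=\sigma'(3K^3B)/2$. Put $\Lambda=K^3\mu^{-3/2}$. Since $|\sigma''|\le1$, for all $z,u,v\in H$ we have

$$|\mathbb E[(\sigma'(z)-\sigma'(z^*))uv]|\le\|z-z^*\|_3\|u\|_3\|v\|_3\le\Lambda\|z-z^*\|\,\|u\|\,\|v\|.$$

Set $\varepsilon_0=\min\{(2\Lambda)^{-4},B^{-2}\}$. On the ball of radius $2\sqrt\varepsilon$ about $z^*$ we then have $\|\nabla^2L-I\|\le\delta\le1/2$. On its boundary $\mathcal E\ge\varepsilon$, so by convexity the ball contains $W$. Integrating the Hessian along a segment gives (2) and (3). The segment from $a$ to the minimizer on the line $a+\mathbb Rv$ lies in $W$. The second derivative along it is thus at most $3/2$, which gives (4). ∎

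For a quadratic loss, the ladders would make the gradient at $p_t$ orthogonal to $p_0,\dots,p_t$, and $d+1$ improving rounds would be impossible. For the logistic loss, we show that the smallest gain in a block must be tiny compared with the total.

**Lemma 3.3 (Uneven Progress in a Block).** *In the setting of Lemma 3.2, consider a block with $p_0\in W$. Let $F=L(p_0)-L(p_T)$, and suppose that the smallest gain $\Delta$ of its rounds is positive. Then*

$$\frac F\Delta\ge\max\Big\{6d^2,\ \frac{\delta^{-1/(7d)}}{32d}\Big\}.$$

*Proof.* The first bound holds because there are $6d^2$ rounds. Put $R^2=32dF$ and $\omega=R^2/\Delta\ge192d^3$. Suppose that the second bound fails, so that $\delta<\omega^{-7d}$.

Let $\mathcal P$ consist of $p_0$ and the ladder logits. It contains $p_0,\dots,p_{d+1}$. If $u\in\mathcal P$ is a parent of $v\in\mathcal P$, then (1) and (3) give $\|u-v\|^2\le4(L(u)-L(v))$. Each ladder agent is joined to $p_0$ by a path in $\mathcal P$ with at most $2d$ edges. By Cauchy–Schwarz, its distance from $p_0$ is at most $\sqrt{8dF}$. So $\mathcal P$ has diameter at most $R$.

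For $u,v\in\mathcal P$, define $G(u,v)=\langle\nabla L(u),v\rangle=\langle\nabla L(u),v-u\rangle$. By (3),

$$|G(u,v)|\le F+\tfrac34R^2\le R^2,\qquad G(u,v)\le L(v)-L(u). \tag{5}$$

Let $\eta_i=\omega^{4i}\delta$, so that $\eta_i\le\omega^{-3d}$ for $i\le d$. We prove by induction on $i$ that

$$|G(r_{t,i},p_s)|\le\eta_iR^2\qquad(0\le s\le i\le t\le d). \tag{6}$$

For $i=0,1$, the left side is zero by (1). For the inductive step, let $1\le i<t$ and write

$$a=p_i=r_{i-1,i-1},\quad b=p_{i+1}=r_{i,i},\quad c=r_{t,i},\quad r=r_{t,i+1},\quad\eta=\eta_i.$$

The hypothesis and $G(a,a)=0$ give $|G(u,p_s)|\le\eta R^2$ for $u\in\{a,b,c\}$ and $s\le i$. The loss falls by at least $\Delta$ at each step of the sequence $p_0,a,b,c$. Hence $|G(a,b)|\ge\Delta$ and $|G(b,c)|\ge\Delta$ by (5).

Since $r\in\mathrm{span}\{x_1,a,b,c\}$, we can write

$$r=a+w+\beta(b-a)+\gamma(c-a),\qquad w=\lambda a+\tau x_1.$$

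Put $m=1+|\beta|+|\gamma|$. Applying (2) to the pairs $(a,r)$, $(a,b)$ and $(a,c)$ yields

$$\nabla L(r)=w+(1-\beta-\gamma)\nabla L(a)+\beta\nabla L(b)+\gamma\nabla L(c)+\xi,\qquad\|\xi\|\le m\eta R. \tag{7}$$

*Bounding $w$.* Every multiple of $x_1$ has loss at least $L(p_0)$. The segment from $a$ to such a multiple therefore contains a point $u$ with $L(u)=L(p_0)$. Since $\nabla L(a)$ is orthogonal to $a$ and $x_1$, (3) gives $\Delta\le\|u-a\|^2$. So $a$ is at distance at least $\sqrt\Delta$ from $\mathbb Rx_1$, and $|\lambda|\le\sqrt\omega\,\|w\|/R$.

Take the inner product of (7) with $w$. Both $\nabla L(r)$ and $\nabla L(a)$ are orthogonal to $w$, and $\nabla L(b)$ and $\nabla L(c)$ are orthogonal to $x_1$. Thus $\|w\|^2\le m|\lambda|\eta R^2+m\eta R\|w\|$, which gives

$$\|w\|\le2m\eta\sqrt\omega\,R,\qquad|\lambda|\le2m\eta\omega\le m.$$

*Bounding $m$.* By linearity in the second argument,

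$$G(b,r)=(1+\lambda-\beta-\gamma)G(b,a)+\gamma G(b,c),\qquad G(a,r)=\beta G(a,b)+\gamma G(a,c).$$

With (5), these give $|\gamma|\le\omega(1+2m\eta)$ and $|\beta|\le\omega(1+|\gamma|)$. Hence $m\le(1+\omega)(1+|\gamma|)\le4\omega^2(1+m\eta)$. Since $4\omega^2\eta\le1/2$, we get $m\le8\omega^2$.

*Closing the induction.* For $s\le i$, take the inner product of (7) with $p_s-a$. Using $G(r,a)=0$,

$$|G(r,p_s)|\le m\eta(2\sqrt\omega+4)R^2\le\omega^4\eta R^2.$$

Also $G(r,p_{i+1})=0$ by (1). This proves (6).

*The rank argument.* Consider the matrix with entries $G(p_t,p_{s+1})/R^2$ for $0\le t,s\le d$. Its rank is at most $\dim H\le d$, so it is singular. In absolute value, all its entries are at most $1$ and its diagonal entries are at least $1/\omega$, by (5). The entries with $s<t$ are at most $\omega^{-3d}$, by (6) and $G(p_t,p_t)=0$. Every permutation other than the identity uses one of these entries. The absolute value of the determinant is therefore at least

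$$\omega^{-d-1}-(d+1)!\,\omega^{-3d}>0,$$

because $(d+1)!<\omega^d$. This is a contradiction. ∎

We next show that uneven progress enlarges the set of search directions, which can happen only a bounded number of times.

**Lemma 3.4 (A Module Squares the Excess Loss).** *If the input of a module has excess loss at most $\varepsilon\le\varepsilon_0$, then its output has excess loss at most $\varepsilon^2$.*

*Proof.* Suppose not. By Lemma 3.1, every round in the module has gain at least $2\varepsilon^4/B^2\ge\varepsilon^5$. The loss decrease $F_j$ over block $j$ thus lies in $[\varepsilon^5,\varepsilon]$.

For a checkpoint $p$, let $\mathcal A(p)$ contain all vectors of norm at most $\varepsilon^3$, and all unit vectors along differences of checkpoints of the module up to $p$. Then

$$|\langle\nabla L(p),v\rangle|\le\sqrt{3\Delta(p)}\qquad\text{for all }v\in\mathcal A(p). \tag{8}$$

For a unit vector, this follows from (4), since the space of some leaf of the round contains $p+\mathbb Rv$. For a short vector, it follows from $\Delta(p)\ge\varepsilon^5$ and the bound $\|\nabla L(p)\|^2\le3\varepsilon\le1$, which is also given by (4).

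Let $h=\dim H$, and define

$$\mathrm{Vol}(p)=\max\{|\det(v_1,\dots,v_h)|:v_1,\dots,v_h\in\mathcal A(p)\}.$$

This quantity is nondecreasing along the module and lies in $[\varepsilon^{3d},1]$.

Let $p'$ be a later checkpoint, and let $v=(p-p')/\|p-p'\|\in\mathcal A(p')$. By (3) and the AM–GM inequality,

$$\langle\nabla L(p),v\rangle\ge\frac{L(p)-L(p')}{\|p-p'\|}+\frac{\|p-p'\|}4\ge\sqrt{L(p)-L(p')}.$$

Expand $v$ in a basis attaining $\mathrm{Vol}(p)$. By Cramer's rule, each coefficient has absolute value at most $\mathrm{Vol}(p')/\mathrm{Vol}(p)$. Applying (8) to the basis vectors gives

$$\frac{\mathrm{Vol}(p')}{\mathrm{Vol}(p)}\ge\sqrt{\frac{L(p)-L(p')}{3d^2\Delta(p)}}. \tag{9}$$

Let $s_j$ be the input of block $j$, and let $s_{n+2}$ be the output of the module. For $1\le j\le n$, apply (9) with $p$ the input of the round of smallest gain in block $j$, and with $p'=s_{j+2}$. Then $L(p)-L(p')\ge F_{j+1}$, so Lemma 3.3 gives

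$$\frac{\mathrm{Vol}(s_{j+2})}{\mathrm{Vol}(s_j)}\ge\sqrt{X\,\frac{F_{j+1}}{F_j}},\qquad X=\max\Big\{2,\ \frac{\varepsilon^{-1/(28d)}}{96d^3}\Big\}.$$

Both sides telescope when we multiply over $j$. We obtain $\varepsilon^{-6d}\ge X^{n/2}\varepsilon^2$, and so $X^n\le\varepsilon^{-16d}$. On the other hand, $X\ge2$ gives

$$\varepsilon^{-1/(28d)}\le96d^3X\le X^{\log_2(192d^3)}.$$

Together these imply $n\le448d^2\log_2(192d^3)$, contrary to the choice of $n$. ∎

**Theorem 3.5 (Doubly Exponential Convergence).** *The network above depends only on $d$, and each agent has one feature and at most three parents. For all $K,B\ge1$ there is $t_0=e^{O(K^3B)}$ such that, for every $\mathcal D\in\mathcal C(K,B)$ and every $t\ge0$, the output $z$ of module $t_0+t$ satisfies*

$$L(z)-L(z^*)\le2^{-2^t}.$$

*For fixed $K$ and $B$, excess loss $\varepsilon$ is therefore reached at depth $O(d^4\log^2d\cdot\log\log(1/\varepsilon))$, with $\mathrm{poly}(d)\cdot\log\log(1/\varepsilon)$ agents.*

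*Proof.* By Lemma 3.1, each round increases $1/\mathcal E$ by at least $2/B^2$, unless the excess loss is already zero. After $t_0=\lceil B^2/\varepsilon_0\rceil$ modules, the excess loss is thus at most $\varepsilon_0\le1/2$. Now apply Lemma 3.4 to each of the next $t$ modules. ∎

With $d$ inputs per agent, a simplification of the regression network of Bateni et al. (2026c) is exact. We record this to locate the threshold.

**Proposition 3.6 (Exact Aggregation with $d$ Inputs).** *For $d\ge3$, there is a fixed network of $O(d^2)$ agents, each with one feature and at most $d-1$ parents, that outputs $z^*$ whenever $z^*$ exists.*

*Proof.* Let $p_0$ be a source observing $x_1$. For $0\le t\le d-2$, let $q_t$ be the output of a round on $p_t$ that uses only the $d$ feature leaves. Let $p_{t+1}$ observe $x_1$ and have parents $p_1,\dots,p_t,q_t$.

Each $p_t$ minimizes $L$ over $U_t=\mathrm{span}\{x_1,p_1,\dots,p_t\}$. If $p_t\ne z^*$, some feature strictly improves it, so $p_{t+1}\notin U_t$. Since $U_0$ has codimension at most $d-1$ in $H$, we get $p_{d-1}=z^*$. ∎

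## 4. Lower Bound Analysis

In this section we identify the logit $\theta\cdot x$ with $\theta\in\mathbb R^d$. Gradients and the norm $|\cdot|$ are Euclidean. The letter $C$ denotes absolute constants, each at least $1$.

In a narrow network, every $V_i$ is a proper subspace. We process the network by depth. At each depth we change the distribution slightly, so that the optimum moves away from the new subspaces while all earlier outputs stay fixed.

### 4.1 Problem Construction

For $a\in\mathbb Z^d\setminus\{0\}$, let $\nu_0(a)=(6|a|)^{-d-4}$. At most $2d(3j)^{d-1}$ lattice points have sup-norm $j$, so $\sum_a\nu_0(a)|a|^3\le1/4$. For weights $0\le\nu\le2\nu_0$, define $\mathcal D_\nu$ as the following mixture.

- With probability $1/2$, the vector $x$ is uniform on $\{-1,1\}^d$, and $\Pr(y=1\mid x)=\frac12+\frac1{16d}\sum_jx_j$.
- For each $a$, with probability $\nu(a)$, we have $x=a$ and $y$ is a fair coin.
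- With the remaining probability, $x=0$ and $y$ is a fair coin.

Adding signed weights $\nu'$ to $\nu$ changes the gradient of the loss by

$$\Psi_{\nu'}(\theta)=\sum_a\nu'(a)\big(\sigma(a\cdot\theta)-\tfrac12\big)\,a.$$

**Lemma 4.1 (Regularity of the Instances).** *Every $\mathcal D_\nu$ lies in $\mathcal C(2,1)$. Its loss satisfies $\nabla^2L\preceq I/4$ everywhere, and $\nabla^2L\succeq I/11$ on the ball $|\theta|\le d^{-1/2}$. The global minimizer and every nonzero output of an agent have norm in $[d^{-6},d^{-1/2}]$.*

*Proof.* For a unit vector $\theta$, we have $1/2\le\mathbb E(\theta\cdot x)^2\le1$. The fourth moment of $\theta\cdot x$ on the cube is at most $3$, so $\mathbb E|\theta\cdot x|^3\le(3^{3/4}+1)/2$. This gives the moment condition with $K=2$, and the upper bound on the Hessian. On the ball, the cube alone contributes at least $\sigma'(1)I/2\succeq I/11$ to the Hessian.

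Every coordinate of $\nabla L(0)$ equals $-1/(32d)$. On the boundary of the ball, therefore,

$$L\ge L(0)-\frac1{32d}+\frac1{22d}>L(0).$$

So the ball contains the minimizer and all outputs. The minimizer has $\ell_1$ norm at most $1$, which gives $B=1$.

An agent that observes a feature has loss at most $L(0)-2/(32d)^2$. By induction along the DAG, so does every agent with a nonzero output, and so does the global minimizer. Convexity gives $L(\theta)\ge L(0)-|\theta|/(32\sqrt d)$. These points thus have norm at least $1/(16d^{3/2})\ge d^{-6}$. ∎

### 4.2 Moving the Optimum

We need to prescribe $\Psi_{\nu'}$ at one point while making it vanish at many others. Those points may be arbitrarily close to one another, so our estimates must not depend on their spacing. We start in one dimension. The proof of the next lemma is in Appendix A.

**Lemma 4.2 (Prescribing Zeros).** *Let $n\ge1$, $0<w_*\le2^{-5(n+1)}$, and $w_1,\dots,w_n\in[0,w_*/2]$. There are $c_1,\dots,c_{n+2}\in[-1,1]$ with sum zero such that*

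$$\Phi(w)=\sum_{k=1}^{n+2}c_k\frac{w^k}{1+w^k}$$

*vanishes at $w_1,\dots,w_n$ and satisfies $|\Phi(w_*)|\ge(w_*/4)^{n+1}$.*

We also use an elementary *avoidance fact*. Given at most $n$ proper subspaces of a Euclidean space of dimension at most $d$, every ball of radius $r$ contains a point at distance at least $r/(2nd)$ from all of them. Indeed, the ball contains the double cone over a central section, so each one-dimensional marginal of its uniform measure has density at most $d/(2r)$. Each subspace therefore excludes at most a $1/(2n)$ fraction of the ball.

**Lemma 4.3 (Gradient Interpolation).** *Let $n\ge1$ and $0<\rho\le1/2$. Let $\rho\le|\theta|\le1$, and let $\mathcal P$ be a set of at most $n$ points of the unit ball, each at distance at least $\rho$ from the line $\mathbb R\theta$. For every $v\in\mathbb R^d$, there are signed weights $\nu'$ such that*

$$\Psi_{\nu'}(\theta)=v,\qquad\Psi_{\nu'}(p)=0\ \ (p\in\mathcal P),\qquad|\nu'|\le|v|\,\rho^{-Cd}e^{Cd^2n^2}\,\nu_0.$$

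*Proof.* The avoidance fact, applied in $\theta^\perp$, gives $u\perp\theta$ with $|u|\le1$ and $|u\cdot p|\ge\rho/(2nd)$ for all $p\in\mathcal P$. Put $Z=4(n+1)$ and

$$\bar a=\frac{2nd(2Z+5d)}{\rho^2}\,u+\frac{Z+d}{|\theta|^2}\,\theta.$$

Then $\bar a\cdot\theta=Z+d$, and $|\bar a\cdot p|\ge Z+4d$ for $p\in\mathcal P$. Every lattice point $a$ within distance $d$ of $\bar a$ thus satisfies

$$Z\le a\cdot\theta\le Z+2d,\qquad|a\cdot p|\ge Z+2d+1,\qquad|a|\le(Cnd/\rho)^2.$$

For such an $a$, apply Lemma 4.2 with $w_*=e^{-a\cdot\theta}$ and the numbers $e^{-|a\cdot p|}$, padded with zeros if necessary. Place weight $c_k/k$ at $ka$ for each $k$. Because $\sum_kc_k=0$, these weights change the gradient at a point $\zeta$ by

$$-\mathrm{sign}(a\cdot\zeta)\,\Phi(e^{-|a\cdot\zeta|})\,a.$$

This vanishes on $\mathcal P$. At $\theta$ it equals $-\Phi(w_*)a$, and $|\Phi(w_*)|\ge e^{-Cdn^2}$.

Let $a_0$ be a lattice point nearest to $\bar a$, and let $a_j=a_0+e_j$ for $j\in[d]$, where $e_j$ is the $j$th standard basis vector. All these points lie within distance $d$ of $\bar a$, and

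$$v=\sum_{j=1}^dv_ja_j-\Big(\sum_{j=1}^dv_j\Big)a_0.$$

A linear combination of the $d+1$ corresponding weight vectors therefore has the required gradients. Its entries are at most $|v|e^{Cdn^2}$ in absolute value. It is supported on points of norm at most $(Cnd/\rho)^3$, where $\nu_0\ge(Cnd/\rho)^{-3(d+4)}$. The bound on $|\nu'|$ follows. ∎

### 4.3 Connection to Excess Loss

**Theorem 4.4 (Lower Bound for Every Narrow Network).** *Consider a finite or infinite narrow network in which, for each $t$, the number $n_t$ of agents of depth at most $t$ is finite. There is a distribution in $\mathcal C(2,1)$ on which, for every $t$, every agent of depth $t$ has excess loss at least*

$$\exp\big(-(Cd)^{t+1}n_t^2\big).$$

*In particular:*

1. *If the output of a narrow network has excess loss at most $\varepsilon<1/e$ on all of $\mathcal C(2,1)$, then its depth is at least $\log\log(1/\varepsilon)/(C\log d)$.*
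2. *There is one distribution in $\mathcal C(2,1)$ on which no finite narrow network achieves exact aggregation.*

*Proof.* We construct weights $\nu_t$, with losses $L_t$ and global minimizers $\theta_t$, and radii $\rho_t>0$, such that:

- (a) $|\nu_{t+1}-\nu_t|\le2^{-t-1}\nu_0$;
- (b) under $\nu_t$, we have $\mathrm{dist}(\theta_t,V_i)\ge\rho_t$ for each agent $A_i$ of depth at most $t$;
- (c) agents of depth at most $t$ have the same outputs under $\nu_t$ and $\nu_{t+1}$;
- (d) $|\theta_{t+1}-\theta_t|\le\rho_t/4$ and $\rho_{t+1}\le\rho_t/4$.

By (a), all these weights lie between $0$ and $2\nu_0$, so Lemma 4.1 applies throughout. Start with $\nu_0$ and $\rho_0=d^{-6}$.

Suppose that stage $t$ is complete and that some agent has depth $t+1$. With $C$ the constant of Lemma 4.3, set

$$n=n_{t+1},\qquad\rho=\rho_t^2/2,\qquad r=2^{-t-1}\rho^{Cd}e^{-Cd^2n^2},\qquad\rho_{t+1}=\frac r{2nd}.$$

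Consider the spaces $V_i$, under $\nu_t$, of the agents of depth at most $t+1$. By the avoidance fact, there is a point $\theta_{t+1}$ within distance $r$ of $\theta_t$ and at distance at least $\rho_{t+1}$ from all of them. Since $r\le\rho_t/4$, property (d) holds, and $\rho\le|\theta_{t+1}|\le1$.

Let $\mathcal P$ be the set of nonzero outputs of depth at most $t$. For $p\in\mathcal P$, property (b) and Lemma 4.1 give

$$\mathrm{dist}(p,\mathbb R\theta_{t+1})=\frac{|p|}{|\theta_{t+1}|}\,\mathrm{dist}(\theta_{t+1},\mathbb Rp)\ge d^{-6}\cdot\frac{\rho_t}2\ge\rho.$$

Apply Lemma 4.3 at $\theta_{t+1}$ with $v=-\nabla L_t(\theta_{t+1})$, which has norm at most $r/4$. Put $\nu_{t+1}=\nu_t+\nu'$. The choice of $r$ gives (a), and $\theta_{t+1}$ is the new global minimizer.

The gradient is unchanged on $\mathcal P\cup\{0\}$. By induction in topological order, each agent of depth at most $t$ has the same space as before, and its old output still satisfies (1). This proves (c). The spaces at depth $t+1$ are then also unchanged, which proves (b) for $t+1$.

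Let $\nu$ be the last weight vector, or the limit if there are infinitely many stages. By (a), the gradients $\nabla L_t$ converge uniformly, so all first-order conditions pass to the limit. By (d), the final minimizer is within $\rho_t/3$ of $\theta_t$. Every output of depth $t$ is therefore at distance at least $\rho_t/2$ from it. By Lemma 4.1, its excess loss is at least $\rho_t^2/88$.

Finally, $n_{t+1}\ge t+1$ and the definition of $\rho_{t+1}$ give

$$\log(1/\rho_{t+1})\le Cd\log(1/\rho_t)+Cd^2n_{t+1}^2.$$

Hence $\log(1/\rho_t)\le(Cd)^{t+1}n_t^2$, which proves the main bound.

For statement 1, let the output have depth $D$, and delete all agents with no path to it. At most $d^D$ agents remain. Thus $\varepsilon\ge\exp(-d^{CD})$.

For statement 2, build an infinite network by layers. Layer $1$ has a source for each set of fewer than $d$ features. Layer $t+1$ has an agent for each choice of fewer than $d$ features and earlier agents that includes an agent of layer $t$. Each layer is finite, and every logit computed by a finite narrow network is also computed by this network. Apply the main bound to it. ∎

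### 4.4 Failure on Separable Data

Exact aggregation for regression needs only finite second moments. For classification, even a weak approximate guarantee is impossible at that generality. We take a logit $z$ to predict the label $\mathbf 1\{z>0\}$.

**Theorem 4.5 (No Distribution-Free Aggregation).** *For every finite narrow network and every $\varepsilon\in(0,1)$, there is a finitely supported, linearly separable distribution with the following properties. The infimum of the loss is $0$, and every agent has a unique minimizer. Every agent has loss at least $\log2-\varepsilon$ and classification error at least $1/2-\varepsilon$.*

*Proof.* Consider positive measures $\mu$ whose support is finite, spans $\mathbb R^d$, and has a *separator*: a vector $w$ with $a\cdot w>0$ for all $a$ in the support. Draw $a$ with probability proportional to $\mu(a)$, and output $(a,1)$ or $(-a,0)$ with equal probability. This distribution is separable. Its loss is an increasing affine function of

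$$f_\mu(\theta)=\sum_a\mu(a)\big[\log(1+e^{-a\cdot\theta})-\log2\big].$$

The outputs of the agents thus depend only on $f_\mu$. Let $\mathcal F$ be the set of these strictly convex functions, with the topology of locally uniform convergence.

We claim that there is a nonempty open set $\mathcal U\subseteq\mathcal F$ on which all outputs exist and are continuous. Proceed in topological order, and suppose that $\mathcal U$ works for the earlier agents. The inputs of the next agent are continuous on $\mathcal U$. Shrink $\mathcal U$ to the open subset where their rank is largest. Their span $V(f)$ is then a continuously varying proper subspace. If it is zero, there is nothing to prove.

Otherwise, fix $f=f_\mu\in\mathcal U$. Its separators form an open set, so some separator $w$ lies outside $V(f)$. Let $w^\perp$ be its component orthogonal to $V(f)$. Choose a basis $(v_k)$ of $V(f)$ short enough that $(w^\perp\pm v_k)\cdot w>0$. Add mass $\tau$ at each point $w^\perp\pm v_k$. For small $\tau>0$, the resulting function $f_\tau$ lies in $\mathcal U$.

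Every unit vector of $V(f)$ has negative inner product with some added point. By compactness, the same holds for $V(f_\tau)$ when $\tau$ is small. So $f_\tau$ tends to infinity along every ray of $V(f_\tau)$, and it has a unique minimizer there.

A unique minimizer has smaller value than all points on any sphere around it within the subspace. This strict inequality persists under small changes of the function and the subspace. By convexity, the perturbed problem then has its minimizer inside the sphere. The subset of $\mathcal U$ on which the next output exists is therefore nonempty and open, and the output is continuous on it. This proves the claim.

Shrink $\mathcal U$ again so that each output is either identically zero or never zero. Fix $f_\mu\in\mathcal U$, a separator $w$, and the outputs $p_i$. Since $f_\mu$ strictly decreases in direction $w$, no agent's space contains $w$. So no nonzero $p_i$ is parallel to $w$. We can thus choose $u\perp w$ with $|u\cdot p_i|>|w\cdot p_i|$ for every nonzero $p_i$.

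Add equal masses at $s(w+u)$ and $s(w-u)$, making up a $1-\varepsilon$ fraction of the total. For $s>0$, the vector $w$ is still a separator. As $s\to0$, the new function tends to $f_\mu$, so the outputs tend to the $p_i$. Their logits on the new points tend to zero. For small $s$, every agent therefore has loss at least $\log2-\varepsilon$.

For small $s$, each nonzero output also has opposite signs on the two new points, so its error is at least $(1-\varepsilon)/2$. A zero output has error $1/2$, since the labels are balanced. ∎

## Impact Statement

This work is theoretical. Its guarantees concern exact minimization of the population loss, and do not account for sampling error or limited numerical precision.

## A. Omitted Proofs

*Proof of Lemma 4.2.* Let $P(w)=w\prod_{i=1}^n(w-w_i)$. The function $\Phi$ is analytic on the open unit disc and vanishes at $0$. Divisibility of $\Phi$ by $P$ therefore imposes $n$ real linear conditions on $c$, counting multiplicities. The equation $\sum_kc_k=0$ imposes one more. There are $n+2$ unknowns, so some solution has $\max_k|c_k|=1$. Write $\Phi=PQ$, with $Q$ analytic.

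Let $\varphi$ be the largest absolute value of the Taylor coefficients of $\Phi$ of orders $1,\dots,n+1$. The coefficient of order $m$ is $c_m$ plus a signed sum of the $c_k$ over the proper divisors $k$ of $m$. Hence $|c_m|\le\varphi+\sum_{k<m}|c_k|$ for $m\le n+1$. Since $c_{n+2}=-\sum_{k\le n+1}c_k$, we obtain

$$1\le\sum_{k\le n+1}|c_k|\le2^{n+1}\varphi.$$

On the circle $|w|=1/2$, we have $|\Phi|\le2$ and $|P|\ge4^{-n}/2$, so $|Q|\le4^{n+1}$. By Cauchy's estimate, the Taylor coefficient of $Q$ of order $m$ is at most $4^{n+1}2^m$ in absolute value. The polynomial $P$ is monic of degree $n+1$. The absolute values of its other coefficients sum to at most $(1+w_*/2)^n-1\le nw_*$. It follows that

$$\varphi\le|Q(0)|+n\,8^{n+1}w_*,\qquad|Q(w_*)-Q(0)|\le8^{n+1}w_*.$$

Therefore

$$|Q(w_*)|\ge2^{-n-1}-(n+1)8^{n+1}w_*\ge2^{-n-2}.$$

Since $|P(w_*)|\ge w_*(w_*/2)^n$, we conclude that $|\Phi(w_*)|\ge(w_*/4)^{n+1}$. ∎
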